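# Asymptotically optimal polyhedral approximation of spectrahedral shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler and Löhne gave a finite algorithm for inner and outer homogeneous $\delta$-approximations of a spectrahedral shadow. We determine the cost of this task for each individual set. The smallest inner approximations have on the order of $\delta^{-\alpha/2}$ generators and the smallest outer ones on the order of $\delta^{-\beta/2}$ inequalities, where $\alpha$ and $\beta$ are the dimensions of the families of extreme rays of the homogenization and of its polar cone. The leading constants are curvature integrals up to an explicit factor, and exactly so for a class that includes the semidefinite cones. We then give an algorithm that attains both orders for every nonempty spectrahedral shadow and solves $O(\delta^{-\max\{\alpha,\beta\}/2})$ semidefinite programs.

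## 1 Introduction

The number of vertices or facets needed to approximate a convex body is a classical subject. Dudley [Dud74] and Bronshteyn and Ivanov [BI75] show that $O(\varepsilon^{-(n-1)/2})$ of them suffice for Hausdorff error $\varepsilon$ in $\mathbb R^n$. For smooth bodies this order is exact, and the leading constant is an integral of the square root of the Gauss curvature [Sch81, Gru93, Bör00]. Nonsmooth bodies can be much cheaper. Schneider and Wieacker [SW81] bound their exponent from below in terms of the dimension of the set of farthest points.

Iterative methods with the exponent $(n-1)/2$ go back to Kamenev. See [EK11] for smooth bodies and [AUU24, Als26] for bounded convex vector optimization problems. Bounds that take the volume of the body into account [AM23] improve the constant and keep the exponent.

For sets that may be unbounded, Dörfler and Löhne [DL23] measure the error between homogenizations. Their notion has since been carried over to vector optimization [DKL26]. Their main result [DL23, Theorem 4.3] states that inner and outer homogeneous $\delta$-approximations of a spectrahedral shadow $S$ can be computed with finitely many semidefinite programs, given a strictly feasible interior point. It bounds neither the number of programs nor the size of the output.

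We replace finiteness by bounds that are optimal for each $S$, without logarithmic factors. The exponents are smaller than $(n-1)/2$ unless an open part of the boundary consists of extreme points. For the cone of positive semidefinite $\ell\times\ell$ matrices, the exponent drops from $(\ell^2+\ell-4)/4$ to $(\ell-1)/2$. We also extend the asymptotic formula for smooth bodies to these lower exponents, where the integral of the Gauss curvature vanishes.

Three ideas are borrowed. The reduction to a covering problem follows [Sch81, Gru93]. Refining a body and its polar together, and counting the steps by a packing argument, are features of Kamenev's methods [Kam03]. Singularities are handled by the parametrization theorem of Yomdin and Gromov.

Section 2 fixes notation and recalls the tools. Section 3 determines the size of the smallest approximations. Section 4 contains the algorithm, the main result (Theorem 4.2) and two examples.

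## 2 Preliminaries

We write $B$ for the Euclidean unit ball, $\operatorname{ri}$ for the relative interior, $C^\circ$ for the polar set and $K^*$ for the polar cone. The *truncated Hausdorff distance* of closed convex cones is $d_{tH}(Q,K)=d_H(Q\cap B,K\cap B)$. If $Q\subseteq K$, it equals $\max_{x\in K\cap B}d(x,Q)$. By [WW67, Theorem 1],
$$d_{tH}(Q^*,K^*)=d_{tH}(Q,K).\tag{2.1}$$
The *homogenization* of a convex set $C\subseteq\mathbb R^n$ is $\operatorname{homog}C=\operatorname{cl}\operatorname{cone}(C\times\{1\})$. A polyhedron $P$ is a *homogeneous $\delta$-approximation* of $C$ if $d_{tH}(\operatorname{homog}P,\operatorname{homog}C)\le\delta$. It is *inner* if $P\subseteq\operatorname{cl}C$ and *outer* if $P\supseteq C$. The *generators* of $P$ are the points and directions in a representation $P=\operatorname{conv}\{v_i\}+\operatorname{cone}\{d_j\}$. Throughout, $0<\delta<1$.

We use the basic properties of semialgebraic sets and their dimension [BCR98]. In particular, homogenizations, polars and sets of extreme points of semialgebraic sets are semialgebraic. Two further results are needed.

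**Proposition 2.1.** *Let $X\subseteq\mathbb R^d$ be a bounded semialgebraic set of dimension at most $k$.*

1. *(Yomdin–Gromov, see [Gro87, Bur08]) $X$ is the union of the images of finitely many $C^2$ maps $\psi\colon(0,1)^k\to\mathbb R^d$ with bounded first and second derivatives.*
2. *([DP11]) A semialgebraic set-valued map on $X$ with closed values is continuous outside a semialgebraic set of dimension less than $k$.*

If $\langle y,\cdot\rangle$ attains its minimum over $X$ at $\psi(t)$, then $t$ is a critical point of $\langle y,\psi\rangle$. Taylor's formula gives
$$\langle y,\psi(t')-\psi(t)\rangle\le c\,\|y\|\,\|t'-t\|^2\qquad\text{for all }t'\in(0,1)^k,\tag{2.2}$$
where $c$ depends only on the maps $\psi$.

## 3 Size of homogeneous $\delta$-approximations

Let $C\subseteq\mathbb R^n$ be nonempty, convex and semialgebraic, and let $K=\operatorname{homog}C$. Put
$$L=K\cap(-K),\qquad E=\operatorname{span}K\cap L^\perp,\qquad K_1=K\cap E,\qquad K_2=K^*\cap E.$$
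Then $K=L+K_1$ and $K^*=(\operatorname{span}K)^\perp+K_2$. The cones $K_1$ and $K_2$ are polar to each other in $E$. They are *proper*, that is, closed, convex, pointed and with nonempty interior in $E$.

**Definition 3.1.** For a proper cone $K$, let $X(K)$ be the set of unit vectors on its extreme rays. Let $m(K,\delta)$ be the least number of generators of a cone $Q\subseteq K$ with $d_{tH}(Q,K)\le\delta$. For $C$ as above, put
$$\alpha=\dim X(K_1),\qquad\beta=\dim X(K_2).$$
Let $m_I(\delta)$ be the least number of generators of an inner homogeneous $\delta$-approximation of $C$, and $m_O(\delta)$ the least number of inequalities of an outer one.

Both $\alpha$ and $\beta$ are at most $n-1$. Each of them vanishes exactly if $\operatorname{cl}C$ is a polyhedron.

**Proposition 3.2.** *One has*
$$m(K_1,\delta)\le m_I(\delta)\le m(K_1,\delta)+2n+1,\qquad m(K_2,\delta)-1\le m_O(\delta)\le m(K_2,\delta)+2n.$$

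*Proof.* If $P$ is inner with $r$ generators, then $\operatorname{homog}P\subseteq K$ has $r$ generators. If $P$ is outer with $r$ inequalities, then $(\operatorname{homog}P)^*\subseteq K^*$ has $r+1$ generators and is within $\delta$ of $K^*$ by (2.1). Orthogonal projection onto $E$ maps these cones into $K_1$ and $K_2$ and does not increase distances. This proves the lower bounds.

Conversely, let $Q\subseteq K_1$ be polyhedral and within $\delta$ of $K_1$. For $x\in C$, the cone $Q+L+\operatorname{cone}\{(x,1)\}$ is the homogenization of an inner approximation, and $\dim L\le n$.

If $Q\subseteq K_2$ is polyhedral and within $\delta$ of $K_2$, then $Q'=(Q+(\operatorname{span}K)^\perp)^*$ contains $K$ and is within $\delta$ of it. The polyhedron $\{x:(x,1)\in Q'\}$ has the homogenization $Q'\cap\{x_{n+1}\ge0\}$, which lies between $K$ and $Q'$. ∎

It therefore suffices to study proper cones. Up to the end of the proof of Theorem 3.9, $K$ denotes a proper semialgebraic cone in $\mathbb R^d$, $X=X(K)$ and $k=\dim X\ge1$. The cone of inner normals at $p\in K$ is
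$$N(p)=\{y\in-K^*:\langle y,p\rangle=0\}.$$

**Proposition 3.3.** *Let $V\subseteq K$ be a finite set of unit vectors and $Q=\operatorname{cone}V$.*

1. *If $d_{tH}(Q,K)\le\delta$, then for all $x\in X$ and $y\in N(x)\cap B$ some $v\in V$ satisfies $\langle y,v\rangle\le\delta/(1-\delta)$.*
2. *If for all unit vectors $p\in K$ and $y\in N(p)$ some $v\in V$ satisfies $\langle y,v\rangle<\delta\langle p,v\rangle$, then $d_{tH}(Q,K)\le\delta$.*

*Proof.* (1) Choose $x'=\sum\mu_vv$ with $\mu_v\ge0$ and $\|x'-x\|\le\delta$. Then $\sum\mu_v\ge1-\delta$ and $\langle y,x'\rangle\le\delta$.

(2) Otherwise, by (2.1), $Q^*$ contains a unit vector at distance greater than $\delta$ from $K^*$. Move it along a great circle arc in $Q^*$ to a point of $K^*$. On the way we find a unit vector $u\in Q^*$ with $d(u,K^*)=\delta$. Its Moreau decomposition is $u=\delta p-\sqrt{1-\delta^2}\,y$ with unit vectors $p\in K$ and $y\in N(p)$. Hence $0\ge\langle u,v\rangle\ge\delta\langle p,v\rangle-\langle y,v\rangle$ for all $v\in V$, a contradiction. ∎

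Let $M\subseteq X$ be a $C^2$ submanifold, $x\in M$ and $y\in N(x)$. The function $\langle y,\cdot\rangle$ attains its minimum over $M$ at $x$. Thus $y$ lies in
$$\nu_x=(\mathbb Rx+T_xM)^\perp,$$
and half the Hessian of this function at $x$ is a positive semidefinite quadratic form $q_{x,y}$ on $T_xM$. It depends linearly on $y$.

**Proposition 3.4.** *There is a semialgebraic $k$-dimensional $C^2$ submanifold $M$, open in $X$ and with $\dim(X\setminus M)<k$, on which $x\mapsto N(x)\cap B$ is continuous and the following hold.*

1. *$N(x)$ spans $\nu_x$.*
2. *If $y\in\operatorname{ri}N(x)$, then $K\cap y^\perp$ is the ray through $x$.*
3. *If $y\in\operatorname{ri}N(x)$, then $q_{x,y}$ is positive definite.*

*Proof.* Removing a closed semialgebraic set of dimension less than $k$ from $X$ gives a manifold $M$ with the continuity property, by Proposition 2.1. We remove such a set twice more.

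(1) Suppose that $\dim N(x)<d-1-k$ on a nonempty open semialgebraic set $M'\subseteq M$. Then $\bigcup_{x\in M'}N(x)$ has dimension less than $d-1$. By Straszewicz's theorem, the ray through some $x_0\in M'$ is exposed by a vector $y_0\in N(x_0)$. Every boundary point $y$ of $-K^*$ is orthogonal to an element of $X$, and this element tends to $x_0$ as $y\to y_0$. So the union contains an open part of the boundary of $-K^*$, which has dimension $d-1$. This contradiction shows that (1) fails only on a set of dimension less than $k$. We remove its closure.

(2) Fix $x_0\in M$ and a compact set $Y\subseteq\operatorname{ri}N(x_0)$. Let $y_x$ denote the orthogonal projection of $y\in\mathbb R^d$ onto $\nu_x$. By (1), continuity and convexity,
$$y_x\in\operatorname{ri}N(x)\quad\text{whenever $x\in M$ is close to $x_0$ and $y$ is close to $Y$.}\tag{3.1}$$
In a tubular neighbourhood of the manifold $\mathbb R_{>0}M$, every $v$ can be written as $v=tx+w$, where $t>0$, $x\in M$ and $w\in\nu_x$ depend continuously on $v$. For $v\in K$ close to $x_0$ and $y$ close to $Y$ we get
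$$\langle y,v\rangle=t\langle y,x\rangle+\langle y_x,v\rangle\ge t\langle y,x\rangle.\tag{3.2}$$
By (3.1) and (1), equality forces $v\perp\nu_x$, that is, $w=0$. Hence, for $y\in Y$, all points of the face $K\cap y^\perp$ near $x_0$ lie on extreme rays. The face is therefore a ray.

(3) By (3.1), the pairs $(x,y)$ with $y\in\operatorname{ri}N(x)$ form an open subset of the bundle $\nu$. On this $C^1$ manifold the map $(x,y)\mapsto y$ is injective by (2). By the constant rank theorem it is an immersion on a dense set.

In a chart $\phi$ of $M$, the bundle is given by the independent equations $\langle y,\phi(s)\rangle=0$ and $D\phi(s)^{\mathsf T}y=0$. If $h$ is a null vector of $q_{x,y}$, then $(h,0)$ solves their linearization. So $q_{x,y}$ is definite wherever the map is an immersion.

After removing another set of dimension less than $k$, every $N(x)$ contains some $y'$ with $q_{x,y'}$ definite. For $y\in\operatorname{ri}N(x)$ and small $t>0$ we have $y-ty'\in N(x)$, and so $q_{x,y}\ge tq_{x,y'}$. ∎

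In the smooth case there is one unit normal at each point, and approximation amounts to covering by one ellipsoid. Here a whole family of ellipsoids has to be handled by the same set of centres.

**Definition 3.5.** Let $\mathcal Q$ be a compact set of positive semidefinite quadratic forms on $\mathbb R^k$. A *net* for $\mathcal Q$ is a finite union $\Lambda$ of cosets of a lattice of rank $k$ such that for all $s\in\mathbb R^k$ and $q\in\mathcal Q$ some $\lambda\in\Lambda$ satisfies $q(\lambda-s)\le1$. Its *density* is its number of points per unit volume. The infimum of these densities is denoted by $\theta(\mathcal Q)$.

Clearly $\theta(t\mathcal Q)=t^{k/2}\theta(\mathcal Q)<\infty$ for $t>0$. Comparing volumes shows that $\theta(\mathcal Q)>0$ if $\mathcal Q$ contains a definite form.

**Proposition 3.6.**

1. *For every $\vartheta>\theta(\mathcal Q)$ there are $r<1$, $R>0$ and a net of density less than $\vartheta$ in which $\lambda$ can always be chosen with $q(\lambda-s)\le r$ and $\|\lambda-s\|\le R$.*
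2. *Let $A$ be a cube and $\Lambda_0$ a finite set. If for all $s\in A$ and $q\in\mathcal Q$ some $\lambda\in\Lambda_0$ satisfies $q(\lambda-s)\le\varepsilon$, then $|\Lambda_0|\ge\theta(\mathcal Q)\operatorname{vol}(A)\,\varepsilon^{-k/2}$.*
3. *If all forms in $\mathcal Q$ are singular, then $\theta(\mathcal Q)=0$.*

*Proof.* (1) Shrink a net of density less than $\vartheta$ slightly. For some $r<1$, the open sets $\{(s,q):q(\lambda-s)<r\}$ then cover the product of a closed fundamental cell with $\mathcal Q$. A finite subcover gives $R$.

(2) Tile $\mathbb R^k$ by translates of $A$, translate $\Lambda_0$ accordingly and dilate by $\varepsilon^{-1/2}$. The result is a net.

(3) Let $q\le a\|\cdot\|^2$ for all $q\in\mathcal Q$. The union of the hyperplanes $\{s_i=jb\}$, for $1\le i\le k$ and $j\in\mathbb Z$, has a periodic $a^{-1/2}$-dense subset of density $O(1/b)$. For any $s$ and $q$, the line through $s$ in a null direction of $q$ meets one of these hyperplanes. So the subset is a net. Let $b\to\infty$. ∎

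For $x\in M$ put $\mathcal Q_x=\{q_{x,y}:y\in N(x)\cap B\}$. The constant in our asymptotic formula is the integral with respect to $k$-dimensional volume
$$J(K)=\int_M\theta(\mathcal Q_x)\,dx.$$
Below, a *chart at $x_0$* is a $C^2$ parametrization $\phi$ of $M$, defined near $0\in T_{x_0}M$, with $\phi(0)=x_0$ and $D\phi(0)=\mathrm{id}$. For $y\in N(\phi(s))$, Taylor's formula reads
$$\langle y,\phi(s')\rangle=\tfrac12\langle y,D^2\phi(s'')[s'-s,s'-s]\rangle\quad\text{for some }s''\in[s,s'].\tag{3.3}$$

**Proposition 3.7.** *The function $x\mapsto\theta(\mathcal Q_x)$ is positive and continuous on $M$.*

*Proof.* The convex set $\mathcal Q_{x_0}$ contains a definite form $q^*$, which gives positivity. Read in a chart at $x_0$, the set $\mathcal Q_x$ depends continuously on $x$. A net for $\mathcal Q_{x_0}$ as in Proposition 3.6(1) thus remains a net for nearby $x$. This gives upper semicontinuity.

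Let $0<\eta<1$. If $x$ is close to $x_0$, then for each $q\in\mathcal Q_{x_0}$ some form in $\mathcal Q_x$ is so close to $(1-\eta)q+\eta q^*$ that it dominates $(1-\eta)q$. This gives lower semicontinuity. ∎

The constant will be exact under the condition
$$q_{x,y}\text{ is singular for all $x\in M$ and all $y$ in the relative boundary of $N(x)$.}\tag{$*$}$$
It suffices that $(*)$ holds for one choice of $M$. The condition is automatic if $k=d-2$, because $N(x)$ is then a ray. It also holds for the semidefinite cones, see Example 4.6.

**Proposition 3.8.** *Let $0<\eta<1$. For all small $\varepsilon>0$ there is a finite set $V\subseteq X$ with $|V|\le(J(K)+\eta)\varepsilon^{-k/2}$ such that for all $x\in X$ and $y\in N(x)\cap B$ some $v\in V$ satisfies*
$$\|v-x\|\le\eta\quad\text{and}\quad\langle y,v\rangle\le\varepsilon.$$
*Under $(*)$ one can require $\langle y,v\rangle\le\eta\varepsilon$ unless $x\in M$ and $y\in\operatorname{ri}N(x)$. The same statements hold with the bound $|V|=O(\varepsilon^{-k/2})$.*

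*Proof.* Apply Proposition 2.1 to $M$ with cubes of dimension $k$, and to $X\setminus M$ with cubes of dimension $k-1$. By (2.2), the images of grids of mesh proportional to $\sqrt{\eta\varepsilon}$ serve every pair $(x,y)$, even with the bound $\eta\varepsilon$. This proves the last statement.

For the sharper count, use these grids only for $X\setminus M$ and in the collars $(0,1)^k\setminus[\tau,1-\tau]^k$. This takes at most $(c'\tau+o(1))\varepsilon^{-k/2}$ points, with $c'$ independent of $\tau$. Fix $\tau$ with $c'\tau<\eta/2$. The remaining points $x$ lie in a compact set $M_\tau\subseteq M$.

Let $\sigma>0$ and let $\phi$ be a chart at $x_0\in M_\tau$. Take $\Lambda,r,R$ from Proposition 3.6(1), with density less than $\theta(\mathcal Q_{x_0})+\sigma$. On a small ball $U$ around $0$, the forms on the right of (3.3) with $\|y\|\le1$ differ from members of $\mathcal Q_{x_0}$ by at most $(1-r)R^{-2}\|\cdot\|^2$. Hence, for $s$ in a compact subset of $U$, $y\in N(\phi(s))\cap B$ and small $\varepsilon$, there is $s'\in\sqrt\varepsilon\,\Lambda$ with
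$$\|s'-s\|\le R\sqrt\varepsilon\quad\text{and}\quad\langle y,\phi(s')\rangle\le\varepsilon.$$

Under $(*)$, let $a$ bound the norms of the forms in (3.3) with $\|y\|\le1$. Add to $\Lambda$ a net of density less than $\sigma$ for all singular positive semidefinite forms of norm at most $2a/\eta$, chosen by Proposition 3.6(3) and (1). For $y$ in the relative boundary of $N(\phi(s))$, it provides $s'$ with $\|s'-s\|=O(\sqrt\varepsilon)$ and $\langle y,\phi(s')\rangle\le\eta\varepsilon/2+o(\varepsilon)$, uniformly in $s$ and $y$.

We may take $U$ so small that $\theta(\mathcal Q_x)$ and the Jacobian of $\phi$ vary by at most $\sigma$ on it, and that $\phi(U)$ lies in a fixed compact neighbourhood of $M_\tau$ in $M$. Cover $M_\tau$ by finitely many compact pieces with disjoint interiors and boundaries of measure zero, each contained in one set $\phi(U)$. The points $\phi(s')$ needed for these pieces number at most $(J(K)+O(\sigma)+o(1))\varepsilon^{-k/2}$. It remains to choose $\sigma$ small. ∎

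One more quantity enters, because the distance to a subcone need not be largest on an extreme ray. Let $F(p)$ be the smallest face containing $p$, and define $\kappa(K)\ge1$ by
$$\frac1{\kappa(K)}=\inf_{p\in\partial K,\ \|p\|=1}\ \sup_{x\in X\cap F(p)}\langle p,x\rangle.$$
If $p=\sum\mu_ix_i$ with $\mu_i>0$ and $x_i\in X$, then $1=\sum\mu_i\langle p,x_i\rangle$. Since $K$ is pointed, $\sum\mu_i$ is bounded, so $\kappa(K)$ is finite. If $K\subseteq-K^*$, then $\sum\mu_i^2\le1$, and Carathéodory's theorem gives $\kappa(K)\le\sqrt{d-1}$.

**Theorem 3.9.** *Let $K$ be a proper semialgebraic cone with $k=\dim X(K)\ge1$. Then $0<J(K)<\infty$ and*
$$J(K)\le\liminf_{\delta\to0}\delta^{k/2}m(K,\delta)\le\limsup_{\delta\to0}\delta^{k/2}m(K,\delta)\le\kappa(K)^{k/2}J(K).$$
*If $(*)$ holds, then $m(K,\delta)\sim J(K)\,\delta^{-k/2}$.*

*Proof.* We begin with the upper bounds. Write $\kappa=\kappa(K)$, let $0<\eta<1/(3\kappa)$ and take $V$ from Proposition 3.8. Given unit vectors $p\in K$ and $y\in N(p)$, choose $x\in X\cap F(p)$ with $\langle p,x\rangle>1/\kappa-\eta$. Then $y\in N(x)$, and the point $v\in V$ belonging to $(x,y)$ satisfies $\langle p,v\rangle>1/\kappa-2\eta$. Thus Proposition 3.3(2) applies if $\varepsilon=(1/\kappa-2\eta)\delta$.

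Under $(*)$ take $\varepsilon=(1-2\eta)\delta$ instead. If $x\in M$ and $y\in\operatorname{ri}N(x)$, then $p=x$ by Proposition 3.4(2), so $\langle y,v\rangle\le\varepsilon<(1-\eta)\delta\le\delta\langle p,v\rangle$. Otherwise $\langle y,v\rangle\le\eta\delta<\delta\langle p,v\rangle$. Proposition 3.3(2) applies again.

Letting $\eta\to0$ proves both upper bounds. The last statement of Proposition 3.8 shows in the same way that the upper limit is finite.

For the lower bound, let $V_\delta$ consist of the unit generators of a cone attaining $m(K,\delta)$. Fix $0<\eta<1$, a chart $\phi$ at $x_0\in M$ and $y^*\in\operatorname{ri}N(x_0)\cap B$. Put
$$Y=(1-\eta)(N(x_0)\cap B)+\eta y^*\subseteq\operatorname{ri}N(x_0).$$
For $y_0\in N(x_0)\cap B$, let $y=y(s,y_0)$ be the projection of $(1-\eta)y_0+\eta y^*$ onto $\nu_{\phi(s)}$. Let $U$ be a sufficiently small open ball around $0$. For $s,s'\in U$, (3.1) gives $y\in\operatorname{ri}N(\phi(s))\cap B$. Since $q_{x_0,y^*}$ is definite, (3.3) gives
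$$\langle y,\phi(s')\rangle\ge(1-\eta)\,q_{x_0,y_0}(s'-s).\tag{3.4}$$

Let $A\subseteq U$ be a closed cube and $s\in A$. Proposition 3.3(1) provides $v\in V_\delta$ with $\langle y,v\rangle\le\delta/(1-\delta)$. By Proposition 3.4(2) and compactness, $\|v-\phi(s)\|\to0$ as $\delta\to0$, uniformly in $s$ and $y_0$. So $v=t\phi(s')+w$ as in (3.2), with $s'\in U$ and $t\to1$. For small $\delta$, (3.2) and (3.4) yield
$$q_{x_0,y_0}(s'-s)\le(1-\eta)^{-2}\delta.$$
The point $s'$ is determined by $v$. By Proposition 3.6(2), at least
$$(1-\eta)^k\,\theta(\mathcal Q_{x_0})\operatorname{vol}(A)\,\delta^{-k/2}$$
points of $V_\delta$ lie within distance $o(1)$ of $\phi(A)$.

Let $J'<J(K)$. By Proposition 3.7 there are finitely many pairwise disjoint compact sets $\phi_i(A_i)$ of this kind, with charts at points $x_i$, such that $\sum_i\theta(\mathcal Q_{x_i})\operatorname{vol}(A_i)\ge J'$. For small $\delta$, no point of $V_\delta$ is counted twice. The lower limit is thus at least $(1-\eta)^kJ'$, and hence at least $J(K)$. In particular $J(K)$ is finite. It is positive by Proposition 3.7. ∎

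By Proposition 3.2, the theorem describes $m_I$ through $K_1$ and $m_O$ through $K_2$. For the Hausdorff distance, a limit exists without condition $(*)$.

**Proposition 3.10.** *Let $C$ be compact, convex and semialgebraic with $k=\dim\operatorname{ext}C\ge1$. Let $m_H(\varepsilon)$ be the least number of vertices of a polytope $P\subseteq C$ with $d_H(P,C)\le\varepsilon$. Then $\varepsilon^{k/2}m_H(\varepsilon)$ has a positive finite limit as $\varepsilon\to0$.*

*Proof.* We may assume $C\subseteq B$. Let $0<t<1$ and $K_t=\operatorname{homog}(tC)$, a proper cone in its span. For $x,x'\in B$, the angle between $(tx,1)$ and $(tx',1)$ is acute, and its sine lies between $t\|x-x'\|/(1+t^2)$ and $t\|x-x'\|$. Therefore
$$m(K_t,t\varepsilon)\le m_H(\varepsilon)\le m\big(K_t,t\varepsilon/(1+t^2)\big).$$
By Theorem 3.9, the upper and lower limits of $\varepsilon^{k/2}m_H(\varepsilon)$ are positive and finite, with ratio at most $((1+t^2)\kappa(K_t))^{k/2}$. This tends to $1$ as $t\to0$. ∎

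## 4 Computing homogeneous $\delta$-approximations of optimal size

We now consider a nonempty spectrahedral shadow
$$S=\{x\in\mathbb R^n:\exists y\colon A_0+\mathcal A(x)+\mathcal B(y)\succeq0\},$$
and use the notation $K,L,E,K_1,K_2,\alpha,\beta$ from the beginning of Section 3 with $C=S$. As in [DL23], semidefinite programs are assumed to be solved exactly. The algorithm will not need to know $\alpha$, $\beta$ or any parametrization.

Ramana [Ram97] gives an explicit representation of the polar of any spectrahedron containing the origin as the projection of another such spectrahedron. It requires no constraint qualification and no optimization. The polar of a projection is a section of the polar, and $K$ is the closure of the projection of
$$\{(x,t,y):tA_0+\mathcal A(x)+\mathcal B(y)\succeq0,\ t\ge0\}.$$
Applying the construction twice therefore represents $K^*$ and $K=K^{**}$ as spectrahedral shadows. This way of obtaining closures is from [GN11].

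**Proposition 4.1.** *With $O(n^2)$ semidefinite programs one can compute $L$, $E$ and vectors $e\in\operatorname{ri}K_1$, $f\in-\operatorname{ri}K_2$ with $\langle e,f\rangle=1$. Put $Z=E\cap f^\perp$. Then*
$$D=\{z\in Z:e+z\in K\},\qquad D^\circ=\{u\in Z:u-(1+\langle u,e\rangle)f\in K^*\}$$
*are mutually polar convex bodies in $Z$ with $\dim\operatorname{ext}D=\alpha$ and $\dim\operatorname{ext}D^\circ=\beta$. Over either body, an extreme point maximizing a given linear function can be found with at most $n+1$ semidefinite programs.*

*Proof.* Suppose linearly independent vectors of $K$ are given. Maximize $\pm\langle b,\cdot\rangle$ over $K\cap B$ for each $b$ in a basis of their orthogonal complement. Either a further independent vector is found, or the given ones span $\operatorname{span}K$. This produces a basis of $\operatorname{span}K$ contained in $K$, and its sum lies in $\operatorname{ri}K$. Do the same for $K^*$, whose span is $L^\perp$. Projecting the two sums onto $E$ and rescaling gives $e$ and $-f$.

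The set $e+D$ is a compact base of $K_1$. For $u,z\in Z$, the vector $y=u-(1+\langle u,e\rangle)f$ satisfies $\langle y,e+z\rangle=\langle u,z\rangle-1$. This proves the formula for $D^\circ$ and identifies $D^\circ$ affinely with the base $\{y\in K_2:\langle y,e\rangle=-1\}$. The dimensions follow.

Finally, maximize the given function, and then each coordinate of $Z$ in turn over the current optimal set. Each optimal set is a face of the previous one, and the last is a point. ∎

In the algorithm, polars are taken in $Z$, with $\emptyset^\circ=Z$.

> **Algorithm 1.**
> **Input:** a nonempty spectrahedral shadow $S$ and a tolerance $\delta$.
> **Output:** inner and outer homogeneous $\delta$-approximations $P_I$ and $P_O$ of $S$.
>
> 1. Compute $L,e,f,D$ as in Proposition 4.1. Set $\varepsilon\leftarrow\delta/(3\|e\|\|f\|)$ and $V,W\leftarrow\emptyset$.
> 2. While there are $p\in W^\circ$ and $q\in V^\circ$ with $\langle p,q\rangle>(1+\varepsilon)^2$:
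>    - Find $v\in\operatorname{ext}D$ maximizing $\langle\cdot,q\rangle$. If $\langle v,q\rangle>1+\varepsilon$, add $v$ to $V$.
>    - Find $w\in\operatorname{ext}D^\circ$ maximizing $\langle p,\cdot\rangle$. If $\langle p,w\rangle>1+\varepsilon$, add $w$ to $W$.
> 3. Set $K_I\leftarrow L+\operatorname{cone}(e+(V\cup\{0\}))$ and $K_O\leftarrow L+\operatorname{cone}(e+W^\circ)$.
> 4. Return $P_I=\{x:(x,1)\in K_I\}$ and $P_O=\{x:(x,1)\in K_O\}$.

The test in step 2 is a containment test between two known polyhedra and does not involve $S$. In the following statements, implied constants depend on $S$ and on the vectors $e,f$, but not on the tolerances.

**Theorem 4.2.** *Let $S$ be a nonempty spectrahedral shadow and $\gamma=\max\{\alpha,\beta\}$.*

1. *Algorithm 1 terminates with an inner homogeneous $\delta$-approximation $P_I$ and an outer homogeneous $\delta$-approximation $P_O$ of $S$.*
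2. *$P_I$ has $O(\delta^{-\alpha/2})$ generators, $P_O$ has $O(\delta^{-\beta/2})$ inequalities, and $O(\delta^{-\gamma/2})$ semidefinite programs are solved.*
3. *If $\operatorname{cl}S$ is not a polyhedron, then, as $\delta\to0$, every inner homogeneous $\delta$-approximation has $\Omega(\delta^{-\alpha/2})$ generators and every outer one has $\Omega(\delta^{-\beta/2})$ inequalities.*

*Proof.* Consider one pass of the loop. The number $\langle p,w\rangle$ is the gauge of $p$ with respect to $D$. Hence
$$(1+\varepsilon)^2<\langle p,q\rangle\le\langle p,w\rangle\langle v,q\rangle,$$
and at least one point is added.

Let $v_1,v_2,\dots$ be the points added to $V$, with directions $q_1,q_2,\dots$. Put $u_j=q_j/\langle v_j,q_j\rangle$. These vectors lie in the bounded set $D^\circ$. For $i<j$ we have $\langle v_i,q_j\rangle\le1$. Since $\varepsilon\le1$,
$$\langle u_j,v_j-v_i\rangle>1-\frac1{1+\varepsilon}\ge\frac\varepsilon2.$$
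Apply Proposition 2.1 to $\operatorname{ext}D$. Suppose $v_i=\psi(t_i)$ and $v_j=\psi(t_j)$ for the same map $\psi$. Since $v_j$ minimizes $\langle-u_j,\cdot\rangle$ over $\operatorname{ext}D$, (2.2) gives $\|t_i-t_j\|\ge c''\sqrt\varepsilon$ with a constant $c''>0$. The cube $(0,1)^\alpha$ contains only $O(\varepsilon^{-\alpha/2})$ points with this separation. Thus $|V|=O(\delta^{-\alpha/2})$, and symmetrically $|W|=O(\delta^{-\beta/2})$.

There are at most $|V|+|W|$ passes, each with at most $2n+2$ programs. The cone $K_I$ has at most $|V|+2n+1$ generators, and $K_O$ has at most $|W|+2n+1$ inequalities. This proves termination and (2).

At termination,
$$\operatorname{conv}(V\cup\{0\})\subseteq D\subseteq W^\circ\subseteq(1+3\varepsilon)\operatorname{conv}(V\cup\{0\}).$$
So $K_I\subseteq K\subseteq K_O$, and the linear map $Tx=x+3\varepsilon\langle f,x\rangle e$ satisfies
$$TK_O\subseteq K_I,\qquad\|T-\mathrm{id}\|=\delta.\tag{4.1}$$
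Hence $d_{tH}(K_I,K_O)\le\delta$. The vector $e\in K_I$ lies in $\operatorname{ri}K$ and therefore has a positive last coordinate. It follows that $\operatorname{homog}P_I=K_I$ and $\operatorname{homog}P_O=K_O\cap\{x_{n+1}\ge0\}\supseteq K$. This proves (1).

Statement (3) follows from Proposition 3.2 and Theorem 3.9. ∎

The number of programs is optimal in the following sense. Consider any method in which each program delivers a bounded number of vectors of $K$ and $K^*$, and the inclusions $P_I\subseteq\operatorname{cl}S\subseteq P_O$ are certified by nonnegative combinations of these vectors. Algorithm 1 and the algorithm of [DL23] are of this kind. The delivered vectors then generate subcones within $\delta$ of $K$ and $K^*$. By Theorem 3.9, the method solves $\Omega(\delta^{-\gamma/2})$ programs on every $S$ with nonpolyhedral closure.

The leading constants can be approached as well, by a step that involves polyhedra only.

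**Theorem 4.3.** *Let $0<\eta<1$. With $O((\eta\delta)^{-\gamma/2})$ semidefinite programs and a finite polyhedral computation, one obtains inner and outer homogeneous $\delta$-approximations of $S$ with at most*
$$m_I((1-\eta)\delta)+2n+1\ \text{ generators}\qquad\text{and}\qquad m_O((1-\eta)\delta)+2n+1\ \text{ inequalities},$$
*respectively. If $\alpha\ge1$ and $K_1$ satisfies $(*)$, the first number is $((1-\eta)^{-\alpha/2}+o(1))\,m_I(\delta)$ as $\delta\to0$. The analogous statement holds for $\beta$, $K_2$ and $m_O$.*

*Proof.* Run Algorithm 1 with tolerance $\delta'=\eta\delta/4$. Let $G$ be a finite $\delta'/(2\|f\|)$-dense subset of $e+\operatorname{conv}(V\cup\{0\})$. Let $H$ be a finite $\delta'$-dense subset of $K_O\cap E\cap B$. By enumeration, find a smallest $G'\subseteq G$ with
$$d(h,\operatorname{cone}G')\le\delta-\delta'\quad\text{for all }h\in H.$$
Any such set generates a subcone of $K_1$ within distance $\delta$ of $K_1$.

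To see that $G'$ exists and to bound its size, let $Q\subseteq K_1$ attain $m(K_1,\delta-4\delta')$. Every $h\in H$ is within $\delta-3\delta'$ of some $x\in Q\cap B$, and so within $\delta-2\delta'$ of $Tx$. By (4.1), $TQ\subseteq K_I\cap E$. Normalize the generators of $TQ$ by $\langle f,\cdot\rangle=1$ and replace each by a nearest point of $G$. This moves $Tx$ by at most $\langle f,Tx\rangle\,\delta'/(2\|f\|)\le\delta'$. Hence $|G'|\le m(K_1,(1-\eta)\delta)$.

Since $T^{\mathsf T}K_I^*\subseteq K_O^*$, the same argument applies to $K_O^*\cap E\subseteq K_2\subseteq K_I^*\cap E$, with $-e$ in place of $f$. The constructions in Proposition 3.2 turn the two cones into polyhedra of the stated sizes. The asymptotic statements follow from Theorem 3.9. ∎

**Remark 4.4.** The cost counted here is the number of semidefinite programs. These programs need not be strictly feasible, and we make no claim about bit complexity. The enumeration in Theorem 4.3 may take time exponential in a power of $1/\delta$. Theorem 4.2 does not use it.

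Two examples illustrate the exponents and the constant.

**Example 4.5.** Let $n=2r$ and consider the unbounded spectrahedron
$$S=\{x\in\mathbb R^{2r}:(x_{i+j})_{i,j=0}^r\succeq0\},\qquad x_0=1.$$
Its homogenization is the cone of positive semidefinite Hankel matrices, whose extreme rays form the rational normal curve. The dual cone consists of the nonnegative binary forms of degree $2r$. Its extreme rays are spanned by the squares of real-rooted forms of degree $r$. Thus $\alpha=1$ and $\beta=r$. Algorithm 1 returns $\Theta(\delta^{-1/2})$ generators and $\Theta(\delta^{-n/4})$ inequalities after $\Theta(\delta^{-n/4})$ programs, whereas the general exponent is $(n-1)/2$.

**Example 4.6.** Let $\ell\ge2$ and let $S$ be the set of symmetric $\ell\times\ell$ matrices $A$ with $\operatorname{tr}A=0$ and $A+I/\sqrt\ell\succeq0$, with the Frobenius norm. Then $K$ is isometric to the semidefinite cone, so $\alpha=\beta=\ell-1$.

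For a unit vector $u$, the cone $N(uu^{\mathsf T})$ consists of the positive semidefinite matrices $Y$ on $u^\perp$. In the parametrization $h\mapsto(u+h)(u+h)^{\mathsf T}/(1+\|h\|^2)$, $h\in u^\perp$, the associated form is $h^{\mathsf T}Yh$. Hence $(*)$ holds, and
$$m_I(\delta)\sim m_O(\delta)\sim\theta_{\ell-1}\operatorname{vol}(\mathbb{RP}^{\ell-1})\,\delta^{-(\ell-1)/2},$$
where $\theta_{\ell-1}=\theta(\{h\mapsto h^{\mathsf T}Yh:Y\succeq0,\ \|Y\|\le1\})$.

Take $\ell=3$. The choice $Y=I/\sqrt2$ and the optimal density $2\pi/\sqrt{27}$ of circle coverings [Ker39] give $\theta_2\ge2/(3\sqrt6)$.

For an upper bound, use the triangular lattice of side $2$. Let $s$ have barycentric coordinates $\mu_i$ in a lattice triangle with vertices $\lambda_i$, and put $\Sigma=\sum\mu_i(\lambda_i-s)(\lambda_i-s)^{\mathsf T}$. With $a=\sum_{i<j}\mu_i\mu_j\le1/3$ one computes
$$\|\Sigma\|^2=16a^2-24\mu_1\mu_2\mu_3.$$
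This is at most $1$, directly if $a\le1/4$ and otherwise by Schur's inequality $9\mu_1\mu_2\mu_3\ge4a-1$. So $\langle Y,\Sigma\rangle\le1$ whenever $\|Y\|\le1$, and some $\lambda_i$ satisfies $(\lambda_i-s)^{\mathsf T}Y(\lambda_i-s)\le1$. The lattice is therefore a net, and $\theta_2\le1/(2\sqrt3)$.

For this set in $\mathbb R^5$ the general bound is $O(\delta^{-2})$, while
$$m_I(\delta)\sim m_O(\delta)\sim\frac c\delta,\qquad1.71<\frac{4\pi}{3\sqrt6}\le c\le\frac\pi{\sqrt3}<1.82.$$

## 5 Conclusions

The dimensions of the families of extreme rays of the homogenization and of its polar determine the order of the smallest homogeneous $\delta$-approximations of a spectrahedral shadow. An algorithm that adds only extreme points attains both orders for every nonempty set, and solves a number of semidefinite programs proportional to the size of its output. The leading constant is the integral $J$ under condition $(*)$, and is determined up to the factor $\kappa^{k/2}$ in general. Without $(*)$ we have proved the existence of a limiting constant only for the Hausdorff distance. For the truncated Hausdorff distance this question remains open.
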